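# Minimax Optimal Risk-Aware Bandits Need More Than One Standard Error of Pessimism

Claude

*Autonomous unpublished manuscript*

***Abstract*—Confidence-bound algorithms normally give a rarely played arm the benefit of the doubt. The GRA-UCB algorithm of Liu et al. treats risk in the opposite way: it charges each arm an upper confidence bound on its variance. We ask whether such pessimism can be necessary. For Gaussian mean-variance bandits with horizon $T$, we determine the minimax regret of the class of all policies that handicap a rarely played arm by at most $z$ standard errors. For $z<1$, the regret is a power of $T$ whose exponent decreases continuously from $1$ to $2/3$. It is of order $T^{2/3}\log^{1/3}T$ at $z=1$, and it reaches the unrestricted rate $T^{2/3}$ exactly when $z>1$. In particular, optimistic confidence-bound algorithms cannot improve on $T^{3/4}$, up to logarithmic factors, however they are tuned. A chi-square index with a fixed confidence level attains the rate for every $z$.**

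***Index Terms*—Multi-armed bandit, mean-variance, pessimism, minimax regret, square-root boundary**

## I. INTRODUCTION

In a multi-armed bandit (MAB), an agent repeatedly chooses among arms with unknown reward distributions. A risk-neutral agent loses nothing by alternating between two equally good arms, so it can afford to revisit any arm that looks promising. An agent who also pays for the variability of the rewards cannot. If two equally good arms have different means, using both creates variance that neither has alone. This agent has to stop playing arms that may well be as good as the one it keeps.

The mean-variance (MV) criterion [1] was brought to stochastic MABs in [2]. That work shows that the optimistic MV-LCB algorithm has linear regret on two tied arms, whereas exploring and then committing gives regret $\mathcal O(KT^{2/3})$ with $K$ arms. In [3], the order $T^{2/3}$ is proved unimprovable, and logarithmic regret is established for MV-UCB when the best arm is unique. Later work treats Thompson sampling [4], [5] and wider reward classes [6]. To our knowledge, it has remained unknown whether the worst-case failure of MV-LCB is caused by its tuning or by optimism itself.

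Our question comes from the GRA-UCB algorithm of Liu, Derakhshani, Lambotharan and van der Schaar [7]. It minimizes an index containing an *upper* chi-square bound on the variance, so uncertainty about risk counts against an arm. With the confidence schedule of [7], this causes linear regret (Proposition 1). However, it also discourages the agent from changing arms. Is pessimism ever needed, and if so, how much?

In this paper, we answer this for Gaussian rewards. Consider all policies that do not keep playing a heavily sampled arm when a lightly sampled one looks better by more than $z$ of its own standard errors. For fixed $K$, we prove that the minimax regret of this class has order

$$
\begin{cases}
T^{(1+\gamma(z))/(1+2\gamma(z))}, & z<1,\\
T^{2/3}\log^{1/3}T, & z=1,\\
T^{2/3}, & z>1,
\end{cases}\tag{1}
$$

where $\gamma$ is an increasing function with $\gamma(0)=1/2$ and $\gamma(1)=1$. The case $z=0$ gives a $T^{3/4}$ barrier for optimism. A fixed-level variant of GRA-UCB attains all three rates. For $z>1$, it also has the optimal dependence on $K$.

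Optimism is known to be suboptimal in linear bandits because it neglects informative actions [8]. Here the obstacle is that it cannot abandon an arm. Myopic confidence-bound rules with a warm start, including pessimistic ones, are studied in [9] as causes of learning failure. The allocation of plays among nearly tied risk-neutral arms is studied in [10], [11]. The exponent $\gamma$ comes from the classical theory of square-root boundaries [12], [13], where the critical role of the coefficient one goes back to [14].

## II. PROBLEM FORMULATION

An instance consists of $K\ge2$ arms. The rewards $X_{i,1},X_{i,2},\dots$ of arm $i$ are $\mathcal N(\mu_i,\sigma_i^2)$, with $\mu_i\in[0,1]$ and $\sigma_i^2\in(0,1]$, and all rewards are independent. Given a risk tolerance $\rho>0$, put

$$\eta_i=\sigma_i^2-\rho\mu_i,\qquad \eta_*=\min_i\eta_i,\qquad \Delta_i=\eta_i-\eta_*.$$

A policy $\pi$ may be randomized and may depend on $T$. It plays arm $\pi(t)$ in round $t$ and receives $r_t$. Let $\tau_i(t)$ count the plays of arm $i$ in the first $t$ rounds, and write $\tau_i=\tau_i(T)$. As in [3], [7], the cumulative MV and the learning regret are

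$$\eta_\pi(T)=\mathbb E\sum_{t=1}^T\Big[\Big(r_t-\frac1T\sum_{u=1}^Tr_u\Big)^2-\rho r_t\Big],\qquad \mathrm{Reg}_\pi(T)=\eta_\pi(T)-\inf_{\pi'}\eta_{\pi'}(T),$$

where $\pi'$ knows the instance. We write $\overline{\mathrm{Reg}}_\pi(T)$ for the supremum of the regret over instances. Following the decomposition in [2], define

$$R_\pi=\mathbb E\Big[\sum_i\tau_i\Delta_i+\frac1T\sum_{i<j}\tau_i\tau_j(\mu_i-\mu_j)^2\Big].\tag{2}$$

We call the two sums the *gap term* and the *mixing term*.

**Lemma 1.** *For every policy and instance, $|\mathrm{Reg}_\pi(T)-R_\pi|\le6\sqrt T$.*

*Proof:* Let $P=\sum_t\mu_{\pi(t)}\in[0,T]$ and $V=\sum_t(r_t-\mu_{\pi(t)})$, so that $\mathbb EV^2\le T$. The mixing term equals $\sum_t\mu_{\pi(t)}^2-P^2/T$. Expanding the square gives

$$\eta_\pi(T)=T\eta_*+R_\pi-\mathbb E[V^2+2VP]/T.$$

The last term is at most $3\sqrt T$ in absolute value. The same identity applies to $\pi'$, and $\inf_{\pi'}R_{\pi'}=0$. ∎

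## III. PROPOSED ALGORITHM

For $n\ge2$, let $\bar\mu_{i,n}$ and $s_{i,n}^2$ be the sample mean and unbiased sample variance of the first $n$ rewards of arm $i$. Put $\bar\eta_{i,n}=s_{i,n}^2-\rho\bar\mu_{i,n}$. Let $\chi^2_{1-\alpha,k}$ be the point that a chi-square variable with $k$ degrees of freedom exceeds with probability $1-\alpha$.

### A. Fixed-level upper confidence bound (FL-UCB)

In round $t$, GRA-UCB plays the arm that minimizes

$$\frac{(n-1)s_{i,n}^2}{\chi^2_{1-\alpha_t,n-1}}-\rho\Big(\bar\mu_{i,n}+\sqrt{\frac{\log t}{n}}\Big),\qquad n=\tau_i(t-1),\quad\alpha_t=\frac at.\tag{3}$$

We first explain why this schedule must be changed.

**Proposition 1.** *Fix $m\ge2$ and $0<a\le Km$. After $m$ initial plays of each arm, rule (3) has regret $\Omega(T)$ on every instance with a unique best arm.*

*Proof:* Suppose the best arm still has $m$ samples in round $t$. The most played other arm $j$ then has $n\ge(t-1)/K$ samples, so its index is at most

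$$(n-1)s_{j,n}^2/\chi^2_{1-a/(Kn+1),n-1}-\rho\bar\mu_{j,n}.$$

This converges almost surely to $\eta_j$. Its supremum over $n\ge m$ and the suboptimal arms is therefore finite, and it is independent of the best arm's rewards.

Since $\chi^2_{1-a/t,m-1}=\mathcal O(t^{-2/(m-1)})$, the best arm's index is at least $a's^2t^{2/(m-1)}-\rho\bar\mu-\rho\sqrt{\log t}$. Here $a'>0$, and $s^2,\bar\mu$ are its initial statistics. The infimum of this expression over $t$ exceeds any given number with positive probability. Hence, with positive probability, the best arm is never played again. Apply Lemma 1. ∎

Thus Theorem 1 of [7] does not hold as stated. The step from (20) to (21) there disregards the variance bound of the best arm.

We keep the chi-square bound but fix its level $\alpha\in(0,1)$. Let $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. By the Berry–Esseen theorem,

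$$h_n:=\frac{n-1}{\chi^2_{1-\alpha,n-1}}-1=z\sqrt{2/n}+\mathcal O(1/n).\tag{4}$$

Define the index

$$B_{i,n}=\bar\eta_{i,n}+h_n\sqrt{s_{i,n}^4+\rho^2s_{i,n}^2/2}.\tag{5}$$

Setting $\rho=0$ in (5) recovers (3) at a fixed level. The asymptotic standard error of $\bar\eta_{i,n}$ is $v_i/\sqrt n$, where $v_i^2=2\sigma_i^4+\rho^2\sigma_i^2$. So (5) adds $z$ estimated standard errors to the empirical MV, to first order. It is pessimistic for $z>0$ and optimistic for $z<0$.

**FL-UCB** plays every arm $m$ times, and afterwards plays the arm with the smallest current index. Ties have probability zero.

### B. Policies with limited pessimism

Call an arm *established* once it has been played $N=\lfloor T/(8K)\rfloor$ times. We assume $N\ge2$.

**Definition 1.** For $w\ge1$, the class $\Pi(z,w)$ consists of the policies that begin by playing each arm twice and have the following property. On every instance, with probability at least $1-1/T$, whenever an established arm $i$ is played, the current statistics satisfy

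$$\bar\eta_i\le B_j+w/\sqrt N\quad\text{for every unestablished arm }j.\tag{6}$$

The slack $w/\sqrt N$ allows for the established arm's own confidence width. A policy in this class need not use an index, and it may explore unestablished arms in any way.

At $z=0$ we have $B_j\ge\bar\eta_j$, since the chi-square median lies below the mean. Hence $\Pi(0,w)$ contains the following rules, after any warm start of between $2$ and $N$ plays per arm.

* **(O1)** Rules that minimize $\bar\eta_{i,n}-b(n,t)$, with $b$ nonincreasing in $n$. These include MV-LCB and MV-UCB with any tuning.
* **(O2)** Rules that minimize any index that never exceeds $\bar\eta_i$ and that, with probability at least $1-1/T$, stays within $w/\sqrt N$ of $\bar\eta_i$ on established arms. This allows variance-dependent lower confidence bounds, for which $w$ is typically $\mathcal O(\sqrt{\log T})$.

## IV. THEORETICAL ANALYSIS

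Below, $c$ and $C$ denote positive constants that depend only on $\rho$ and $\alpha$, and $T$ is larger than such a constant. We first study one arm. We then prove an upper bound for FL-UCB and a lower bound for all of $\Pi(z,w)$.

### A. The index of a single arm

Let $W$ be a standard Brownian motion, and let $\|\cdot\|$ be the $L^2$ norm under $\mathcal N(0,1)$. The process $e^{-s/2}W_{e^s}$ is a stationary Ornstein–Uhlenbeck process. Killing it at $-z$ gives a self-adjoint semigroup. Minus its generator is the operator $f\mapsto(xf'-f'')/2$ on $(-\infty,-z)$ with a Dirichlet boundary condition. We use its standard spectral properties (see [12], [13] for this approach).

**Fact 1.** *This operator has discrete spectrum. Its lowest eigenvalue $\gamma=\gamma(z)$ is positive and is the only one with a positive eigenfunction $\psi$, normalized by $\|\psi\|=1$. The function $\gamma(z)$ is continuous and strictly increasing, and it tends to $0$ as $z\to-\infty$.*

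The eigenfunctions $-x$ on $(-\infty,0)$ and $x^2-1$ on $(-\infty,-1)$ show that

$$\gamma(0)=1/2,\qquad\gamma(1)=1.\tag{7}$$

For $0<m\le n$, let $\mathcal D$ be the set of paths $\omega$ with $\omega_t+z\sqrt t<0$ on $[m,n]$. The spectral theorem at time $\log(n/m)$ gives

$$\big|\mathbb E\big[f_1(W_m/\sqrt m)f_2(W_n/\sqrt n);\,W\in\mathcal D\big]\big|\le\|f_1\|\,\|f_2\|\,(m/n)^\gamma,\tag{8}$$

$$\Pr\{W\in\mathcal D\}\ge\langle1,\psi\rangle^2(m/n)^\gamma.\tag{9}$$

**Lemma 2.** *There are $y>0$ and $\epsilon\in(0,1]$, depending only on $z$, such that for all $0<m\le n$,*

$$\Pr\{W_t+z\sqrt t<\sqrt m\ \text{ on }[m,n]\}\le2(m/n)^\gamma,\tag{10}$$

$$\Pr\{W_t-W_m+z\sqrt t<y\sqrt m-\epsilon t/\sqrt n\ \text{ on }[m,n]\}\ge c(m/n)^\gamma.\tag{11}$$

*Proof:* The event in (10) says that $W_t-\min(t,m)/\sqrt m$ lies in $\mathcal D$. By the Cameron–Martin formula, its probability is the expectation in (8) with $f_1(x)=e^{-x-1/2}$ and $f_2=1$. Here $\|f_1\|=\sqrt e<2$.

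For (11), put $\widetilde W_t=W_t+\epsilon t/\sqrt n$. The event holds if $\widetilde W\in\mathcal D$ and $\widetilde W_m\ge(1-y)\sqrt m$. The probability of this is the expectation in (8) with $f_1=\mathbf 1\{x\ge1-y\}$ and $f_2=e^{\epsilon x-\epsilon^2/2}$. By (8) and (9), it is at least

$$\big(\langle1,\psi\rangle^2-\|f_1-1\|\,\|f_2\|-\|f_2-1\|\big)(m/n)^\gamma.$$

The coefficient is positive for large $y$ and small $\epsilon$. ∎

The next fact is the strong approximation of [15], in the uniform form of [16], combined with the usual bound on Brownian oscillations over unit intervals.

**Fact 2.** *Let $S_k$ be the partial sums of i.i.d. variables $Y_k$ with mean $0$, variance $1$ and $\mathbb Ee^{\lambda|Y_1|}\le2$, where $\lambda>0$. Using additional independent randomness, one can construct $W$ so that, with probability at least $1-T^{-2}$, we have $|S_k-W_t|\le C_\lambda\log T$ for all $k,t\in[0,T]$ with $k$ an integer and $|t-k|\le1$. The constant depends only on $\lambda$.*

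Fix an arm and drop its subscript. Define

$$Z_k=\frac{X_k-\mu}{\sigma},\qquad U_n=\sum_{k\le n}Z_k,\qquad S_n=\sum_{k\le n}\frac{\sigma^2(Z_k^2-1)-\rho\sigma Z_k}{v}.$$

The increments of $S$ have variance one. Since $\sigma^2/v\le1$ and $\rho\sigma/v\le1$, Fact 2 applies with an absolute $\lambda$. Direct expansion gives

$$n(\bar\eta_n-\eta)=vS_n-\sigma^2U_n^2/n+s_n^2.\tag{12}$$

**Lemma 3.** *With probability at least $1-T^{-2}$,*

$$\big|n(B_n-\eta)/v-S_n-z\sqrt n\big|\le C\log T\quad\text{for all }2\le n\le T.\tag{13}$$

*Moreover, $\mathbb E\sup_{k\ge n}|B_k-\eta|^4\le C/n^2$ for $n\ge2$.*

*Proof:* Let $u_n=s_n^2/\sigma^2$ and $\hat v_n^2=2s_n^4+\rho^2s_n^2$. The ratio $\hat v_n^2/v^2$ is a convex combination of $u_n^2$ and $u_n$, so $|\hat v_n/v-1|\le|u_n-1|$. By (4) and (12), the left side of (13) is at most

$$C\big(1+U_n^2/n+\sqrt n\,|u_n-1|\big).$$

Both random terms have exponential tails, uniformly in $n$. A union bound proves (13).

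Next, $|B_k-\eta|\le C(|u_k-1|+|U_k|/k+k^{-1/2})$. The sequences $u_k-1$ and $U_k/k$ are U-statistics, hence reverse martingales, and their fourth moments are $\mathcal O(k^{-2})$. Doob's inequality proves the second claim. ∎

### B. Learning regret of FL-UCB

Both regret bounds involve the quantity

$$H(m,M)=\sum_{1\le n\le M}\min\{1,(m/n)^\gamma\}.$$

For $M\ge2m$, (7) gives

$$H(m,M)\asymp\begin{cases}m^\gamma M^{1-\gamma},&z<1,\\ m\log(M/m),&z=1,\\ m,&z>1.\end{cases}\tag{14}$$

Call $k\ge m$ a *record* of an arm if $B_k\ge B_l$ for all $m\le l\le k$. Let $\zeta$ be its last record in $[m,T]$.

**Lemma 4.** *If $\log^3T\le m\le T$, then $\mathbb E\zeta\le CH(m,T)$.*

*Proof:* Let $\mathcal E$ be the event on which (13) and the coupling of Fact 2 hold. Its complement contributes at most $2/T$ to $\mathbb E\zeta$. On $\mathcal E$, the combined approximation error is $C\log T<\sqrt m$.

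Fix an integer $n\in[m,T]$. Suppose that $\mathcal E$ holds and that $k=\zeta$ lies in $[n,2n]$. Choose $x\in\mathbb Z$ with

$$x-1<\sqrt n\,(B_k-\eta)/v\le x,$$

and put $b=x/\sqrt n$ and $\widetilde W_t=W_t-bt$.

Since $k$ is a record, $l(B_l-\eta)/v\le bl$ for all integers $l\in[m,n]$. Any real $t\in[m,n]$ can be rounded to such an $l$ with $bl\le bt$. Therefore

$$\widetilde W_t+z\sqrt t<\sqrt m\ \text{ on }[m,n],\qquad |\widetilde W_k|\le C_1\sqrt n\ \text{ for some integer }k\in[n,2n],\tag{15}$$

where $C_1=3+2|z|$.

For fixed $x$, let $Q$ be the law under which $\widetilde W$ is a standard Brownian motion on $[0,2n]$. Stop at the first $k$ satisfying the second condition in (15). At that time, the density of the original law with respect to $Q$ is

$$\exp(-b\widetilde W_k-b^2k/2)\le\exp(C_1|x|-x^2/2).$$

By (10), the event (15) has probability at most $2e^{C_1|x|-x^2/2}(m/n)^\gamma$. Summing over $x$ yields

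$$\Pr\{\mathcal E,\ n\le\zeta\le2n\}\le C(m/n)^\gamma.$$

Multiply by $2n$ and sum over $n=m,2m,4m,\dots$ up to $T$. Each $n(m/n)^\gamma$ is at most twice the sum of the terms of $H(m,T)$ indexed by $(n/2,n]$, which proves the claim. ∎

**Theorem 1.** *If $\log^3T\le m\le N$, then FL-UCB satisfies*

$$\overline{\mathrm{Reg}}_\pi(T)\le C\big(T/\sqrt m+KH(m,T)\big).\tag{16}$$

*It belongs to $\Pi(z,w)$ for all $w\ge w_0$, where $w_0\ge1$ depends only on $\rho$ and $\alpha$.*

*Proof:* We first show that an arm is abandoned only at a record. After the warm start, every arm is at the record $m$. Suppose an arm is taken up at a record, and let $\beta$ be the smallest index of the other arms. All its index values from sample size $m$ up to that record are below $\beta$. It is played until its index first exceeds $\beta$, which is again a record.

Consequently, if $I$ is the last arm played, then $\tau_i\le\zeta_i$ for all $i\ne I$. The mixing term equals $\min_x\sum_t(\mu_{\pi(t)}-x)^2$. Taking $x=\mu_I$ bounds it by $\sum_i\zeta_i$. By Lemma 4, its expectation is at most $CKH(m,T)$.

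The warm start adds at most $(1+\rho)Km$ to the gap term. Let $i^*$ be a best arm and $D=\sup_{k\ge m}|B_{i^*,k}-\eta_*|$. If arm $i$ is played when it has $n\ge m$ samples, then

$$\Delta_i\le D+|B_{i,n}-\eta_i|\le D+m^{-1/2}+m^{3/2}|B_{i,n}-\eta_i|^4.$$

Each pair $(i,n)$ occurs at most once. By Lemma 3, these plays contribute at most $C(T/\sqrt m+K\sqrt m)$ in expectation. Since $H(m,T)\ge m$, Lemma 1 gives (16).

Finally, with probability at least $1-KTe^{-cN}\ge1-1/T$, we have $s_{i,n}^2\le2$ for all $i$ and all $N\le n\le T$. Then $|B_{i,n}-\bar\eta_{i,n}|\le w_0/\sqrt N$ for established arms. An established arm is played only when its index is the smallest, so (6) holds. ∎

### C. Learning regret under limited pessimism

We place nearly riskless arms against slightly worse risky arms. Every risky arm must be tried. If it starts well, condition (6) prevents the policy from abandoning it until its index recovers.

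Let $\Gamma=\min\{1,1/(2\rho)\}$ and $\log^3T\le m\le N$. Take $y$ and $\epsilon$ from Lemma 2, and put $p=\Phi(-y-1)/2$. The parameters will satisfy

$$0<g\le\Delta:=c_0/\sqrt m,\qquad c_0\le\epsilon\rho\Gamma/4,\qquad 0<\eta_0\le\rho\Gamma/4.$$

The *base instance* has two groups of arms.

* There are $\lceil K/2\rceil$ *safe* arms with law $\mathcal N(0,\eta_0)$. Their MV is $\eta_0$.
* There are $\lfloor K/2\rfloor$ *risky* arms with law $\mathcal N(\Gamma,\rho\Gamma+\eta_0+g)$. Their MV is $\eta_0+g$, and $\rho\Gamma\le v\le\sqrt{2+\rho^2}$.

Probabilities refer to this instance unless stated otherwise. Fix a policy, and let $\bar R$ be the supremum of $R_\pi$ over all instances.

Let $\kappa$ be the first round in which an established safe arm is chosen after the safe arms have received at least $T/4$ plays in total. Set $\kappa=T+1$ if there is no such round. Define

$$A=\{\kappa\le T\},\qquad n_j=\tau_j(\kappa-1),\qquad L=\sum_{j\text{ risky}}n_j.$$

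On $A^c$, the safe arms receive at most $\lceil T/4\rceil+KN\le T/2$ plays. Hence

$$L\ge T/2\quad\text{on }A^c.\tag{17}$$

For a risky arm $j$, let $\mathcal G^j_n$ be generated by its first $n$ rewards, all rewards of the other arms, and the policy's randomness. Then $n_j$ is a bounded stopping time of $(\mathcal G_n^j)$.

**Lemma 5.** *If $c_0$ is a sufficiently small constant and $\bar R<p\Delta T/16$, then $\Pr\{n_j\le m\}\le p/2$ for every risky arm $j$.*

*Proof:* Form an alternative instance by lowering the variance of arm $j$ by $g+\Delta$. Every other arm now has gap at least $\Delta$. If $n_j\le m$, those arms receive at least $T/4$ plays, whether or not $A$ occurs. The alternative probability of $\{n_j\le m\}$ is therefore at most $4\bar R/(\Delta T)<p/4$.

This event belongs to $\mathcal G_m^j$. Both variances of arm $j$ are at least $3\rho\Gamma/4$, so the Kullback–Leibler divergence on $\mathcal G_m^j$ is at most $Cm\Delta^2=Cc_0^2$. Pinsker's inequality proves the claim. ∎

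Fix such a $c_0$. In the next two lemmas, $\pi\in\Pi(z,w)$ and

$$\delta=w/\sqrt N,\qquad g=C_0\delta,\qquad M=\lfloor(c_0/g)^2\rfloor,$$

with a constant $C_0\ge4$. Note that $M<N$. We assume $m\le M$, which ensures $g\le\Delta$.

Let $G$ be the event that (6) always holds and that, for every safe arm and all $2\le n\le T$, both $\bar\eta_{i,n}$ and $B_{i,n}$ are within $\delta$ of $\eta_0$. Choose $\eta_0$ so small that $\Pr\{G^c\}\le2/T$.

**Lemma 6.** *If $C_0$ is a sufficiently large constant, then $\bar R\ge c\,\mathbb EL-C$.*

*Proof:* Let $F$ be the event that $A^c$ occurs and some safe arm never becomes established. Outside $F$, the safe arms receive at least $\min\{T/4,KN/2\}\ge T/32$ plays. The mixing term then gives

$$\bar R\ge\Gamma^2\,\mathbb E[L;F^c]/32.\tag{18}$$

On $F\cap G$, consider a risky arm with $n_j>N$. At its last play it had $n=n_j-1\ge N$ samples. Applying (6) against an unestablished safe arm gives

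$$\bar\eta_{j,n}\le\eta_0+2\delta\le\eta_j-g/2.$$

By (12), either $v|S_{j,n}|\ge gn/4$ or $U_{j,n}^2\ge gn^2/4$. Since $g\le1$, in both cases

$$n_j\le\frac{C}{g^2N}\max_{k\le n_j}\big(S_{j,k}^2+U_{j,k}^2\big).$$

By Doob's inequality and Wald's identity, the maximum has expectation at most $8\,\mathbb En_j$. By (17), the risky arms with $n_j\le N$ account for at most $T/8\le L/2$ plays on $F$. Since $g^2N\ge C_0^2$, we obtain

$$\mathbb E[L;F\cap G]\le(C/C_0^2)\,\mathbb EL\le\mathbb EL/2$$

for large $C_0$. Thus $\mathbb E[L;F^c]\ge\mathbb EL/2-2$, and (18) proves the claim. ∎

**Lemma 7.** *If $\bar R<p\Delta T/16$, then $\mathbb EL\ge cKH(m,M)-C$.*

*Proof:* For a risky arm $j$ and $1\le n\le M$, define

$$D_{j,n}=\{n_j>m\}\cap\{B_{j,k}<\eta_0-2\delta\ \text{ for all }m\le k\le n\}.$$

By the Berry–Esseen theorem, $\Pr\{S_{j,m}\le-(y+1)\sqrt m\}\ge p$. By Lemma 5, the event

$$E_j=\{n_j>m,\ S_{j,m}\le-(y+1)\sqrt m\}\in\mathcal G_m^j$$

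has probability at least $p/2$.

Let $n\ge m$. Apply Fact 2 to the increments of $S_j$ after time $m$. The resulting Brownian increments $W_t-W_m$ are independent of $E_j$. Suppose that $E_j$, the event in (11), this coupling and (13) all hold. Then for $m\le k\le n$,

$$k(B_{j,k}-\eta_j)/v<-\sqrt m+C\log T-\epsilon k/\sqrt n\le-\epsilon k/\sqrt M.$$

Since $\epsilon v/\sqrt M\ge\epsilon\rho\Gamma g/c_0\ge4g$, the event $D_{j,n}$ occurs. For $n<m$ we simply have $E_j\subseteq D_{j,n}$. Hence

$$\Pr\{D_{j,n}\}\ge c\min\{1,(m/n)^\gamma\}-2T^{-2}.\tag{19}$$

On $A\cap G$, condition (6) in round $\kappa$ shows that each unestablished risky arm has $B_{j,n_j}\ge\eta_0-2\delta$. Since $M<N$, the event $D_{j,n}$ then forces $n_j>n$. Therefore

$$L\ge\sum_{j\text{ risky}}\ \sum_{n=1}^M\mathbf 1\{D_{j,n}\}\quad\text{on }A\cap G.$$

By (17), the same inequality holds on $A^c$, because the right side is at most $KM\le T/8$. Take expectations, using (19) and $\Pr\{G^c\}\le2/T$. ∎

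**Theorem 2.** *There is a constant $c_1>0$ such that, if $\log^3T\le m\le c_1N/w^2$, then every $\pi\in\Pi(z,w)$ satisfies*

$$\overline{\mathrm{Reg}}_\pi(T)\ge c\min\big\{T/\sqrt m,\ KH(m,N/w^2)\big\}-C\sqrt T.\tag{20}$$

*Moreover, if $K\le\sqrt T$, then every policy, in the class or not, satisfies $\overline{\mathrm{Reg}}_\pi(T)\ge cK^{1/3}T^{2/3}$.*

*Proof:* Take $c_1=(c_0/C_0)^2$, so that $m\le M$. Either $\bar R\ge p\Delta T/16=cT/\sqrt m$, or Lemmas 6 and 7 give $\bar R\ge cKH(m,M)-C$. The terms of $H$ are nonincreasing, so $H(m,M)\ge cH(m,N/w^2)$. Lemma 1 now gives (20).

For an arbitrary policy, take $g=\Delta$ and $m=\lceil(T/K)^{2/3}\rceil$. Suppose that $\bar R<p\Delta T/16$. By (17), $\Pr\{A^c\}\le2\bar R/(\Delta T)<p/8$. Lemma 5 does not use (6), so $\Pr\{A,\ n_j>m\}\ge1/2$ for each risky arm. On $A$, the mixing term is at least $\Gamma^2L/4$, so $\bar R\ge cKm$. In either case $\bar R\ge c\min\{T/\sqrt m,Km\}$, and Lemma 1 applies. ∎

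The second statement is the $T^{2/3}$ bound of [3], adapted to our class of instances with the dependence on $K$ made explicit.

### D. The phase transition

**Theorem 3.** *Fix $K\ge2$, $\rho>0$, $z\in\mathbb R$ and $w\ge w_0$. As $T\to\infty$,*

$$\inf_{\pi\in\Pi(z,w)}\overline{\mathrm{Reg}}_\pi(T)$$

*has the order given in (1), and FL-UCB attains this order. In particular, the class attains the unrestricted minimax rate if and only if $z>1$, that is, $\alpha<\Phi(-1)\approx0.159$. In that case, FL-UCB has the optimal worst-case regret $\Theta(K^{1/3}T^{2/3})$ uniformly over $2\le K\le\sqrt T$.*

*Proof:* In Theorems 1 and 2, take $m$ to be the ceiling of

$$T^{2\gamma/(1+2\gamma)}\ \ (z<1),\qquad (T/\log T)^{2/3}\ \ (z=1),\qquad (T/K)^{2/3}\ \ (z>1).$$

These choices are admissible for large $T$. For fixed $K$ and $w$, (14) shows that $T/\sqrt m$, $H(m,T)$ and $H(m,N/w^2)$ all have the order in (1), which dominates $\sqrt T$.

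For $z<1$ we have $\gamma<1$, so the exponent exceeds $2/3$. For $z>1$, (16) is at most $CK^{1/3}T^{2/3}$, matching the second statement of Theorem 2. ∎

**Corollary 1.** *Fix $K$. The best worst-case regret among the rules (O1) is $\Theta(T^{3/4})$. Every rule (O2) with $w$ polylogarithmic in $T$ has worst-case regret $\Omega(T^{3/4}/\sqrt w)$.*

*Proof:* Apply (20) with $z=0$ and $m=\lceil w\sqrt T\rceil$, taking $w=1$ for (O1). For the upper bound, the proof of (16) uses $h_n$ only through the expansion (4). It therefore covers $h_n=0$ with $z=0$, which is rule (O1) with $b=0$. Take $m=\lceil\sqrt T\rceil$. ∎

## V. CONCLUSION

We determined how much pessimism a mean-variance bandit policy needs. Under a handicap of $z$ standard errors, an arm with a lucky start remains too attractive to abandon for a time whose tail exponent is $\gamma(z)$. That tail is summable exactly when $z>1$, and this is also the condition for minimax optimality. The upper variance bound of GRA-UCB thus points in the right direction once its level is fixed and it follows a suitable warm start.

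Our results concern Gaussian rewards, a known horizon and worst-case regret. The lower bound uses nearly riskless arms, so the threshold may differ when all variances are bounded away from zero. For $z\le1$, the exact dependence on $K$ remains open.
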